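# A Direct Proof of the Perturbed Risk Level Formula for Data-driven Chance Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiang and Guan showed that a chance constraint imposed on every distribution in a $\phi$-divergence ball is equivalent to one classical chance constraint under the center of the ball, provided that $\phi$ grows superlinearly or the central density is positive almost everywhere. They also expressed the perturbed risk level of that constraint through the conjugate of $\phi$. In this paper, we give a short proof of their theorem, including the formula, for every convex divergence function that is finite on $(0,\infty)$. One direction rescales the Fenchel–Young inequality. The other writes down a violating distribution and checks it with two tangent lines. The proof needs no strong duality, no data processing inequality, and no solution of the worst-case problem.

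*Key words:* chance constraints; distributionally robust optimization; $\phi$-divergence; Fenchel–Young inequality

# 1 Introduction

## 1.1 Motivation and Literature Review

When the distribution of a random vector $\xi\in\mathbb R^K$ is estimated from data, a decision $x$ can be protected against estimation error by a data-driven chance constraint (DCC),

$$\inf_{\mathbb P\in\mathcal D}\mathbb P\{A(\xi)x\le b(\xi)\}\ge 1-\alpha, \tag{1}$$

where $\alpha\in(0,1)$ is the risk level and $\mathcal D$ is a confidence set around the estimate $\mathbb P_0$. The main result of Jiang and Guan [3, Theorem 2] (see [4] for the journal version) concerns sets $\mathcal D$ defined by a $\phi$-divergence. It replaces (1) by a chance constraint under $\mathbb P_0$ with an explicit perturbed risk level. Their proof dualizes an optimization problem over densities, invokes strong duality with attainment, and exchanges a supremum with an integral. It then treats several degenerate positions of the multipliers.

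Other treatments describe the risk level implicitly. Hu, Hong and So [2] obtain a reformulation with a rescaled confidence level by working with likelihood ratios. Kuhn, Shafiee and Wiesemann [5] describe the level as the inverse of a worst-case probability map. The simplest route known to us reduces the problem to Bernoulli distributions, as in Cauchois et al. [1, Proposition 1]. The data processing inequality and two-valued likelihood ratios identify the worst-case probability as the value of a scalar problem, and this value function is then inverted. This route yields a threshold, which a further conjugacy argument must identify with the formula of [3].

Our proof uses two known ingredients. The first is the two-valued likelihood ratio just mentioned. The second is inequality (5) below, which is the variational lower bound on a divergence (see Nguyen, Wainwright and Jordan [7]) for a two-valued test function. Bounds of this kind are studied by Picard-Weibel and Guedj [8]. Liu, Fan and Gündüz [6, Section IV-A] record (5) and its sharpness for Bernoulli distributions.

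Our contribution is the direct passage from (5) to the full theorem. We build the likelihood ratio from the claimed risk level itself. The resulting distribution need not be the worst one, but it violates the constraint, and the formula for the risk level certifies that it belongs to $\mathcal D$.

## 1.2 Model Settings and Confidence Sets

Densities are taken with respect to a fixed $\sigma$-finite measure, written $d\xi$, such as Lebesgue measure or counting measure on a countable set. Let $\phi:\mathbb R\to\mathbb R\cup\{+\infty\}$ be convex and finite on $(0,\infty)$, and let $\ell=\lim_{t\to\infty}\phi(t)/t$. We adopt the conventions of [3]:

(C1) $\phi(1)=0$;

(C2) $0\,\phi(t/0)=t\ell$ for $t>0$, and $0\,\phi(0/0)=0$;

(C3) $\phi(t)=+\infty$ for $t<0$.

We assume neither differentiability nor strict convexity, and $\phi(0)$ may be infinite. Given the density $f_0$ of $\mathbb P_0$ and a tolerance $d\in[0,\infty)$, define

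$$D_\phi(f\|f_0)=\int f_0\,\phi(f/f_0)\,d\xi,\qquad \mathcal D=\{\mathbb P:\ \mathbb P\text{ has a density } f \text{ with } D_\phi(f\|f_0)\le d\}.$$

Section 2 proves the theorem and states two by-products, whose proofs are in the appendices. Section 3 concludes.

**Notation and Uncertainty Settings.** We fix $x$ and write

$$V=\{\xi: A(\xi)x\not\le b(\xi)\},\qquad r=\mathbb P_0\{V\}$$

for the violation event and its nominal probability. Thus (1) says that $\mathbb P\{V\}\le\alpha$ for all $\mathbb P\in\mathcal D$. Only the measurability of $V$ is used, so single and joint constraints are both covered. We write $I_V$ for the indicator of $V$, and $t_+=\max\{t,0\}$.

# 2 DCC with Density-based Confidence Set

We state the theorem in Section 2.1 and prove it in Section 2.2. Section 2.3 compares the proof with earlier ones and draws two consequences.

## 2.1 The Perturbed Risk Level

The conjugate of $\phi$ is $\phi^*(y)=\sup_{t\ge0}\{ty-\phi(t)\}$. It is nondecreasing because $t\ge 0$, and taking $t=1$ gives $\phi^*(y)\ge y$. By definition, it satisfies the Fenchel–Young inequality

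$$\phi(t)\ge ty-\phi^*(y),\qquad\text{with equality if } t>0 \text{ and } y=\phi'(t). \tag{2}$$

Here and below, $\phi'$ denotes the right derivative, which is finite and nondecreasing on $(0,\infty)$. The equality case says that $\phi$ lies above its tangent line at $t$. As in [3], let

$$\underline m(\phi^*)=\sup\{m:\phi^*\text{ is a finite constant on }(-\infty,m]\},\qquad \overline m(\phi^*)=\inf\{m:\phi^*(m)=+\infty\},$$

with $\sup\emptyset=-\infty$ and $\inf\emptyset=+\infty$ throughout.

**Theorem 1** (Jiang and Guan [3, Theorem 2]) *Suppose that (i) $\ell=+\infty$, or (ii) $f_0>0$ almost everywhere. Then DCC (1) is equivalent to*

$$\mathbb P_0\{A(\xi)x\le b(\xi)\}\ge 1-\alpha'_+, \tag{3}$$

*where*

$$\alpha'=1-\inf_{\substack{z>0,\\ \underline m(\phi^*)\le z_0+z\le\overline m(\phi^*)}}\frac{\phi^*(z_0+z)-z_0-\alpha z+d}{\phi^*(z_0+z)-\phi^*(z_0)}.$$

The infimum runs over the pairs at which the quotient is defined, that is, at which the denominator is finite and nonzero. Remark 1 shows that the remaining pairs make no difference.

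## 2.2 Reformulation of DCC

*Proof of Theorem 1:* For a pair $(z_0,z)$ such that $\phi^*(z_0)$ and $\phi^*(z_0+z)$ are finite, abbreviate

$$c=\phi^*(z_0)-z_0\ge0,\qquad \Delta=\phi^*(z_0+z)-\phi^*(z_0).$$

Call the pair *admissible* if $z>0$ and $\Delta>0$. In that case $\phi^*$ is finite and nonconstant on $(-\infty,z_0+z]$, so $\underline m(\phi^*)\le z_0+z\le\overline m(\phi^*)$ holds automatically. The definition of $\alpha'$ therefore reads

$$\alpha'=\sup_{(z_0,z)\text{ admissible}}\frac{\alpha z-c-d}{\Delta}. \tag{4}$$

Let $\mathbb P$ have a density $f$ of finite divergence, and put $w=\mathbb P\{V\}$. By (i) and (C2), or by (ii), $\mathbb P$ is absolutely continuous with respect to $\mathbb P_0$. Integrating (2) against $\mathbb P_0$, with $t=f/f_0$ and $y=z_0+zI_V$, gives

$$D_\phi(f\|f_0)\ge wz-r\Delta-c. \tag{5}$$

We must show that (1) fails if and only if $r>\alpha'_+$.

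**(Rescaling)** Suppose that some $\mathbb P\in\mathcal D$ has $w>\alpha$. Then $r>0$ by absolute continuity. For each admissible pair, (5) gives $wz\le r\Delta+c+d$. Multiplying by $\alpha/w<1$ and using $c+d\ge0$, we obtain

$$\alpha z\le(\alpha r/w)\,\Delta+c+d.$$

By (4), $\alpha'\le\alpha r/w<r$. Hence $r>\alpha'_+$.

**(A violating distribution)** Suppose that $r>\alpha'_+$. We may assume $r\le\alpha$, since otherwise $\mathbb P_0\in\mathcal D$ already violates the constraint. Set

$$u=\frac{1-\alpha}{1-\alpha'_+}\in(0,1),\qquad w=\alpha+u(r-\alpha'_+)>\alpha,\qquad v=\frac wr>1.$$

Let $f=uf_0$ outside $V$ and $f=vf_0$ on $V$. Since $(1-r)u+w=1$, this is a density, and it gives $V$ probability $w>\alpha$. It remains to bound its divergence.

Choose $z_0=\phi'(u)$ and $z=\phi'(v)-\phi'(u)\ge0$. By the equality case of (2), both conjugate values are finite and (5) is an equality. Also, (2) at $t=u$ gives

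$$\phi^*(z_0+z)\ge u(z_0+z)-\phi(u)=\phi^*(z_0)+uz,$$

that is, $\Delta\ge uz$. Substituting the definition of $w$ into (5), we get

$$D_\phi(f\|f_0)=\alpha z-\alpha'_+\Delta-c-(r-\alpha'_+)(\Delta-uz)\ \le\ \alpha z-\alpha'_+\Delta-c\ \le\ d.$$

If $z>0$, the last inequality follows from (4), because $\Delta\ge uz>0$ makes the pair admissible. If $z=0$, it reads $-c\le d$, which is true. Hence $f$ defines a member of $\mathcal D$, and (1) fails. $\blacksquare$

**Remark 1** *Throughout the range stated in Theorem 1 we have $z_0<\overline m(\phi^*)$, so $\phi^*(z_0)$ is finite. If the denominator is zero, the numerator is at least $(1-\alpha)z+d>0$, and the natural value of the quotient is $+\infty$. If the denominator is infinite, the natural value of the quotient $1-(\alpha z-c-d)/\Delta$ is $1$. Including such pairs in the infimum, with any values in $[1,+\infty]$, leaves $\alpha'_+$ unchanged.*

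## 2.3 Discussion and Consequences

The proof is simpler than the approaches reviewed in Section 1.1 in three respects.

1. It uses only tangent lines of a convex function of one variable and the integration of a pointwise inequality. The duality, attainment and interchange steps of [3] are absent.
2. It never computes or inverts the worst-case probability. Unlike the Bernoulli route, it needs neither a reduction step nor any monotonicity or continuity property of the reduced problem. The equivalence and the formula are proved together.
3. The boundary $r=\alpha'_+$, an unattained supremum in (4), a negative $\alpha'$, and the tolerance $d=0$ need no separate treatment.

The proof also shows how little conditions (i) and (ii) are used. The details are in Appendix A.

**Proposition 1** *Without conditions (i) and (ii), constraints (1) and (3) remain equivalent whenever $r>0$ or $\alpha'>0$. If $r=0$ and $\alpha'\le0$, the equivalence can fail.*

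Finally, the same two tangent lines connect $\alpha'$ with the known Bernoulli description of the risk level (cf. [1, Section 2.1]). The proof is in Appendix B.

**Proposition 2** *Suppose that $d>0$ and that $\rho\in(0,\alpha)$ satisfies*

$$(1-\rho)\,\phi\Big(\frac{1-\alpha}{1-\rho}\Big)+\rho\,\phi\Big(\frac\alpha\rho\Big)=d. \tag{6}$$

*Then $\alpha'=\rho$, and the supremum in (4) is attained.*

For example, let $\phi(t)=(t-1)^2$ for $t\ge0$, and let $d>0$. Then (6) is the quadratic equation $(\alpha-\rho)^2=d\rho(1-\rho)$. Its smaller root lies in $(0,\alpha)$, so

$$\alpha'=\frac{2\alpha+d-\sqrt{d^2+4d\alpha(1-\alpha)}}{2(1+d)},$$

in agreement with [3, Proposition 5].

# 3 Conclusion

We proved the $\phi$-divergence reformulation of Jiang and Guan, with their formula for the perturbed risk level and under their hypotheses. Rescaling the Fenchel–Young inequality shows that the nominal constraint is sufficient. Its equality case, applied to a likelihood ratio that equals $(1-\alpha)/(1-\alpha'_+)$ outside the violation event, shows that the nominal constraint is necessary.

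# Appendix A Proof of Proposition 1

*Proof:* If $\phi^*(y)$ is finite, dividing (2) by $t$ and letting $t\to\infty$ gives $y\le\ell$. Hence

$$f_0\,\phi(f/f_0)\ge yf-f_0\,\phi^*(y)$$

holds where $f_0=0$, by (C2), as well as where $f_0>0$, by (2). Integrating with $y=z_0+zI_V$ proves (5) without conditions (i) and (ii).

The only other use of these conditions was to obtain $r>0$ in the rescaling step. The bound $\alpha'\le\alpha r/w$ in that step does not require $r>0$, and it implies $r>0$ whenever $\alpha'>0$. This proves the first claim.

For the second claim, take Lebesgue measure on $\mathbb R$, $\phi(t)=|t-1|$ for $t\ge0$, $f_0=I_{[0,1]}$, $V=(1,\infty)$, and $d>2\alpha$. Then $r=0$, so (3) holds. Let $w=\min\{d/2,1\}>\alpha$. The density $(1-w)I_{[0,1]}+wI_{(1,2]}$ has divergence $2w\le d$ and gives $V$ probability $w$, so (1) fails. By the first claim, $\alpha'\le0$ in this example. $\blacksquare$

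# Appendix B Proof of Proposition 2

*Proof:* Put $u=(1-\alpha)/(1-\rho)$ and $v=\alpha/\rho$, so that $0<u<1<v$. For an admissible pair, apply (2) at $(t,y)=(u,z_0)$ and at $(t,y)=(v,z_0+z)$, and add with weights $1-\rho$ and $\rho$. By (6),

$$d\ge\alpha z-\rho\Delta-c,$$

so $\alpha'\le\rho$ by (4).

For $z_0=\phi'(u)$ and $z=\phi'(v)-\phi'(u)\ge0$, the same computation gives equality. Here $z>0$, since otherwise $d=-c\le0$. As in the proof of Theorem 1, $\Delta\ge uz>0$. The pair is therefore admissible, and its quotient in (4) equals $\rho$. $\blacksquare$
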